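# Clustering without a mixture model: minimax rates when missingness depends on the class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based clustering with data missing not at random needs a model for the components and a model for the missingness, and either can be wrong. We show that when missingness depends on the class, the first can be dropped. The components are arbitrary laws of $d$ dependent variables of any type. We assume that the number of classes is known and that the missingness indicators are conditionally independent, with probabilities bounded away from 0 and 1. Let each class have its own unknown missing rate, the rate vectors being at bounded Euclidean distances of at least $\Delta$. Let the data values move an individual's rate vector by at most $\beta$. For $d\gtrsim\log^4(1/\varepsilon)$, we determine how many unlabelled records are needed to come within $\varepsilon$ of the best rule in a class of VC dimension $V$. The number is of order $V/\varepsilon^2$ if $\beta=0$, as in supervised learning. It is $V\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ if $0<\beta<\Delta/4$, and infinite if $\beta\ge\Delta/4$. The procedures erase further entries and solve a weighted classification problem. Under self-masking, the bias of the simplest one is bounded by a product of the within-class dependence and the value effect.

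## 1 Introduction

Sportisse et al. (2024) propose mixture models for data missing not at random (MNAR), in which the probability that an entry is missing may depend on its value and on the latent class. They recommend the simplest one, MNAR$z$, where it depends on the class only, and they observe that the mask is informative about the partition. The talk presenting this work ends with a difficulty. Ignoring the dependence between variables within classes damages the clustering, and a correct model of the mechanism does not repair it. The authors attribute this to the mask carrying much less information than the values. They leave open the trade-off between a biased mixture model and a biased mechanism, especially for mixed data.

We study this trade-off from the minimax point of view. A mask that is too weak to classify individuals can still train a rule that classifies them from their values, and this requires no model for those values.

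**Related works.** Previous guarantees for clustering incomplete data restrict the components or change the target. Miao et al. (2016) identify univariate normal mixtures under parametric mechanisms. Du Roy de Chaumaray and Marbac (2023) allow nonparametric components but require independence within classes. Even (2026) obtains clustering thresholds for Gaussian mixtures with missing entries, and Guan (2026) studies a $k$-means criterion for MNAR data. Li et al. (2022) identify the full-data law under self-censoring, without latent classes. We know of no minimax result for the latent partition with unrestricted components.

A view that is independent of the features given the class can serve as a noisy label (Blum and Mitchell, 1998), and noisy labels give unbiased risk estimates (Natarajan et al., 2013). Steinhardt and Liang (2016) estimate a risk from three independent views. These results do not apply here, since the mask determines which features the rule receives. We remove this obstacle with an identity in the spirit of Robbins (1956). Corrupting data a second time has been used for denoising and generative modelling (Moran et al., 2020; Daras et al., 2023).

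The complexity $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ was discovered by Aragam and Tai (2023) for a different problem: separating two univariate Gaussian convolutions whose mixing laws lie on disjoint intervals. In our notation their upper bound assumes $\beta<\Delta/8$.

**Contributions.** All results assume conditionally independent indicators, with probabilities bounded away from 0 and 1. The risk bounds concern rate vectors at bounded distances, and they are useful when the class effect is spread over many variables.

- We obtain the three regimes described in the abstract, with exact thresholds (Theorem 1).
- For known MNAR$z$ rates, we find how many labels a mask is worth. With two classes of rates $p_1,p_2$, a sample of $n$ records is worth $nd(p_1-p_2)^2$ labelled ones, up to constants and a remainder exponentially small in $d$ (Theorems 2 and 4).
- Under self-masking, the parametric rate holds if *either* the mechanism ignores the values *or* the variables are independent within classes (Corollary 1). If both fail, no procedure has a polynomial rate uniformly (Theorem 4).

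## 2 A model-free MNAR clustering approach

### 2.1 Data and mechanisms

Fix $K\ge2$, $0<\tau<1/(2K)$ and $\Lambda\ge1$. The letter $C$ denotes a large constant that may change from line to line. It depends only on $(K,\tau,\Lambda)$ unless stated otherwise, and never on $d$. The norm $\|\cdot\|$ is Euclidean.

An individual has a class $z\in[K]$, variables $y=(y_1,\dots,y_d)$ in arbitrary standard Borel spaces, and a propensity vector $\theta$. The joint law of $(y,z,\theta)$ is unrestricted apart from the following standing assumption.

**(M)** We have $\pi_k=P(z=k)\ge\tau$ and $\theta\in[\tau,1-\tau]^d$. Given $(y,z,\theta)$, the indicators $c_j$ are independent Bernoulli$(\theta_j)$ variables.

The record $x$ has $x_j=y_j$ if $c_j=0$ and $x_j=\mathrm{NA}$ if $c_j=1$. We observe $n$ independent records.

A *rate matrix* $p$ has rows $p_1,\dots,p_K\in[\tau,1-\tau]^d$ whose distances $\Delta_{kl}=\|p_k-p_l\|$ lie in $(0,\Lambda]$ for $k\ne l$. Put
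$$\Delta(p)=\min_{k\ne l}\Delta_{kl},\qquad \Gamma(p)=\min_k\prod_{l\ne k}\Delta_{kl}.$$
Call $p$ *$s$-diffuse* if $\|p_k-p_l\|_\infty\le\Delta_{kl}/\sqrt s$ for all $k\neq l$. If each row is a constant vector, then $p$ is $d$-diffuse.

Let $\mathcal P(p,\beta)$ be the set of laws satisfying (M) and $\|\theta-p_z\|\le\beta$ almost surely. Thus $\Delta(p)$ measures the class effect and $\beta$ the value effect. The model $\mathcal P(p,0)$ is MNAR$z^j$ with arbitrary components, and it is MNAR$z$ when the rows are constant. Since $\Delta_{kl}\le\Lambda$, the mask alone then misclassifies a fixed fraction of individuals, however large $d$ is.

We call a mechanism *self-masked* if $\theta_j=\rho_{zj}(y_j)$. This is MNAR$y^kz^j$ with unspecified functions $\rho_{kj}$ taking values in $[\tau,1-\tau]$.

### 2.2 Main result

A rule $h$ maps records to $[K]$ and has risk $R(h)=P(h(x)\ne z)$. A countable class $\mathcal H$ of rules has *dimension at most* $V\ge1$ if, for each $k$, the sets $\{h=k\}$ have VC dimension at most $V$. The excess clustering risk is
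$$\mathcal E(h)=\min_{\varsigma}R(\varsigma\circ h)-\inf_{h'\in\mathcal H}R(h'),$$
where $\varsigma$ ranges over permutations of $[K]$. Procedures may be randomized and may return rules outside $\mathcal H$.

Let $\mathcal U(\Delta,\beta)$ be the union of the models $\mathcal P(p,\beta)$ over rate matrices with constant rows and $\Delta(p)\ge\Delta$. Let $n^*(\varepsilon)$ be the least $n$ such that, for all sample spaces and all $\mathcal H$ of dimension at most $V$, some procedure has $E\,\mathcal E(\hat h)\le\varepsilon$ throughout $\mathcal U(\Delta,\beta)$.

**Theorem 1: the three regimes.** *Fix $0<\Delta\le\Lambda/K$ and $\beta\ge0$, and let $C$ also depend on them. For $\varepsilon\le1/C$, $d\ge C\log^4(1/\varepsilon)$ and $V\ge1$:*

1. *If $\beta=0$, then $V/(C\varepsilon^2)\le n^*(\varepsilon)\le CV/\varepsilon^2$.*
2. *If $0<\beta<\Delta/4$, then*
$$V\varepsilon^{-C^{-1}\log\log(1/\varepsilon)}\le n^*(\varepsilon)\le V\varepsilon^{-C\log\log(1/\varepsilon)}.$$
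3. *If $\beta\ge\Delta/4$, then $n^*(\varepsilon)=\infty$.*

*For the model $\mathcal P(p,\beta)$ with $p$ known, constant rows and $\Delta(p)=\Delta$, the same holds with $\Delta/2$ in place of $\Delta/4$.*

### 2.3 Erasure as reweighting

Write $\omega(t)=(1-t)/t$, and $\omega_T(\theta)=\prod_{j\in T}\omega(\theta_j)$ for $T\subset[d]$. For $\eta\in[0,1]^d$, let $x^\eta$ be obtained from $x$ by erasing each entry $j$ independently with probability $\eta_j$. Let $c^\eta$ be its mask.

**Proposition 1: erasure identity.** *Under (M), every bounded $g$ satisfies $E\,g(x^\eta)=E[g(x)L_\eta(\theta,c)]$, where*
$$L_\eta(\theta,c)=\prod_{j:c_j=0}(1-\eta_j)\prod_{j:c_j=1}\bigl(1+\eta_j\omega(\theta_j)\bigr)=\prod_j\Bigl(1+\eta_j\frac{c_j-\theta_j}{\theta_j}\Bigr).$$

*Proof.* Given $(y,z,\theta)$, the entries of $c^\eta$ are independent with probabilities $\theta_j+\eta_j(1-\theta_j)$. The density of this law with respect to that of $c$ is $L_\eta$. ∎

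Erasure therefore reweights the population by a function of the unobserved $\theta$, whatever the law of $y$.

## 3 Identifiability

Under MNAR$z$ with distinct rates, the masks identify $(\pi,p)$ up to label swapping when $d\ge2K-1$ (Teicher, 1963). Allman et al. (2009) give generic identifiability for Bernoulli product mixtures, which covers the masks of MNAR$z^j$. The next observation says which records can then be given their posterior probabilities.

**Proposition 2: identifiable patterns.** *Assume MNAR$z^j$ with $(\pi,p)$ given, and let each variable have at least two possible values. Fix a missing set $M\ne[d]$. The record law determines $P(z=\cdot\mid x)$ on this pattern for all component laws if and only if the $K$ vectors $(\omega_T(p_k))_{T\subset M}$ are linearly independent. Under MNAR$z$, this means $|M|\ge K-1$.*

*Proof.* Let $q_k$ be the probability of class $k$ and missing set $M$, and let $f_k$ be the density of $(y_j)_{j\notin M}$ in class $k$. For $T\subset M$, the observable density of these variables on the pattern $M\setminus T$ is $f^{(T)}=\sum_kq_k\omega_T(p_k)f_k$. Hence
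$$\sum_kP(z=k\mid x)\,\omega_T(p_k)=f^{(T)}/f^{(\emptyset)},$$
which proves sufficiency.

Conversely, suppose $\sum_kv_k\omega_T(p_k)=0$ for all $T\subset M$, with $v\neq0$ small. On $\{-1,1\}^d$, give class $k$ the density $1\pm(v_k/q_k)\prod_{j\notin M}y_j$ with respect to the uniform law. The perturbation integrates out on patterns not contained in $M$, and it cancels across classes on the others. The two signs thus give the same record law and different posteriors on $M$. For constant rows, the criterion is the rank of a Vandermonde matrix. ∎

In particular, complete records are the ones that cannot be treated. A large value effect creates a more serious obstruction.

**Proposition 3: loss of identifiability.** *Let $d\ge C$. Consider either $\mathcal U(\Delta,\beta)$ with $\Delta\le\Lambda/K$ and $\beta\ge\Delta/4$, or $\mathcal P(p,\beta)$ with $\beta\ge\Delta(p)/2$. On suitable finite sample spaces, the model contains two laws with the same record law such that, if $\mathcal H$ consists of their Bayes rules, the two excess risks of any rule add up to at least $1/(2K)$.*

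*Proof.* Take $K+1$ equally likely types. Let every $y_j$ equal the type, and let $\theta$ be a function of the type.

For known $p$, use the propensities $p_1,\dots,p_K$ and the midpoint of a closest pair. The last type can be put in either class of that pair.

For unknown $p$, use the constant propensities $1/2+\lambda/\sqrt d$, with $\lambda\in\{0,\Delta/2,\Delta\}$ and $K-2$ further values $9\Delta/4,13\Delta/4,\dots$ that form their own classes. The first three types can be grouped as $\{0,\Delta/2\},\{\Delta\}$ with centres $\Delta/4,5\Delta/4$. They can also be grouped as $\{0\},\{\Delta/2,\Delta\}$ with centres $-\Delta/4,3\Delta/4$.

In both cases, the two partitions disagree on some type after any relabelling. The two risks of any rule therefore add up to at least $1/(K+1)$, while each Bayes risk is at most $(1-\tau)^d$. ∎

## 4 Inference procedures

### 4.1 General scheme

Suppose first that $p$ is given. For each class $k$ we choose a *design*, consisting of

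- vectors $\eta_1,\eta_2,\ldots\in[0,1/2]^d$ with disjoint supports and $\|\sum_i\eta_i\|^2\le K$;
- a multi-affine polynomial $\Phi(\xi;c)=\sum_S\phi_S(c)\prod_{i\in S}\xi_i$, with one variable per vector.

Designs are random, and are drawn independently of the data and afresh for each individual. With $\eta_S=\sum_{i\in S}\eta_i$, define the observable quantity
$$U_k(g)=\sum_S\frac{\phi_S(c^{\eta_S})}{L_{\eta_S}(p_k,c^{\eta_S})}\,g(x^{\eta_S}).$$
The estimator $\hat h$ maximizes over $\mathcal H$ the sample mean of $\sum_kU_k(1\{h=k\})$. This is a classification problem with signed weights.

By Proposition 1 and the disjointness of the supports,
$$E\,U_k(g)=E[g(x)\Psi_k],\qquad \Psi_k=\Phi(\xi_{\eta_1},\xi_{\eta_2},\dots;c),\tag{1}$$
where
$$\xi_\eta=\xi_\eta(\theta,c)=\frac{L_\eta(\theta,c)}{L_\eta(p_k,c)}=\prod_{j:c_j=1}\frac{1+\eta_j\omega(\theta_j)}{1+\eta_j\omega(p_{kj})}.$$
We look for designs that make $\Psi_k$ close to the missing label $1\{z=k\}$.

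### 4.2 MNAR$z$, MNAR$z^j$ and double robustness

*Design I.* Assign the variables independently and uniformly to blocks $J_l$, $l\ne k$. Let $\delta_l\ge0$ be the positive or the negative part of $p_k-p_l$, whichever has the larger norm. Put
$$\eta_l=\frac{\delta_l1_{J_l}}{2\Delta_{kl}},\qquad r_l=\xi_{\eta_l}(p_l,c),\qquad \Phi=1_{\mathcal G}\prod_{l\ne k}\frac{\xi_l-r_l}{1-r_l}.$$
Here $\mathcal G$ is the event that $\sum_{j\in J_l}c_j\delta_{lj}^2\ge\tau\Delta_{kl}^2/(4K)$ for all $l\ne k$.

To allow for misspecification, let $x_{-j}$ be the record without its $j$th entry, and set
$$e_{kj}=\operatorname{ess\,sup}\bigl|P(c_j=1\mid x_{-j},z=k)-p_{kj}\bigr|,\qquad B=\max_k\|e_k\|.$$
Under $\mathcal P(p,0)$ we have $B=0$.

**Theorem 2: parametric rate.** *If $p$ is $s$-diffuse, then under every law satisfying (M), Design I gives*
$$E\,\mathcal E(\hat h)\le\frac{C}{\Gamma(p)}\Bigl(\sqrt{V/n}+B\Bigr)+Ce^{-s/C}.$$

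For a self-masked mechanism, $B$ is controlled by a product of two biases. Let $a_{kj}$ be the essential supremum of the total variation distance between the law of $y_j$ given $(y_{-j},z=k)$ and its law given $z=k$. This is the bias of a mixture model that assumes independence within classes. Let $b_{kj}=\sup\rho_{kj}-\inf\rho_{kj}$. This is the bias of the MNAR$z^j$ mechanism.

**Corollary 1: the two biases multiply.** *For a self-masked mechanism, take $p_{kj}=P(c_j=1\mid z=k)$ and suppose that $p$ is an $s$-diffuse rate matrix. Then Theorem 2 holds with*
$$B\le\max_k\Bigl(\sum_ja_{kj}^2b_{kj}^2\Bigr)^{1/2}.$$
*In particular $B=0$ if, in each class, each variable is either independent of the others or masked independently of its value.*

*Proof.* We have $P(c_j=1\mid y_{-j},c_{-j},z=k)=E[\rho_{kj}(y_j)\mid y_{-j},z=k]$, which is within $a_{kj}b_{kj}$ of $p_{kj}$. Averaging given $x_{-j}$ yields $e_{kj}\le a_{kj}b_{kj}$. ∎

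The user need not know which alternative holds, and the value effect may be large.

### 4.3 Arbitrary value effects

When both biases are present, we remove the term $B$ by simulating a vote among $N$ blocks for each pair of classes.

*Design II*, with parameters $N$ and $\Delta$. Put $m=(K-1)N$. Assign the variables independently and uniformly to blocks $J_{li}$, for $l\ne k$ and $i\in[N]$. Let $u_l=(p_k-p_l)/\Delta_{kl}$, with positive and negative parts $u_l^\pm$. Use the $2m$ vectors
$$\eta^\pm_{li}=\bigl(p_{kj}\,u^\pm_{lj}\,1\{j\in J_{li}\}\bigr)_{j\in[d]},$$
with associated variables $\xi^\pm_{li}$. Set
$$\zeta_{li}=m(\xi^+_{li}-\xi^-_{li}),\qquad q_{li}=\frac12+\frac{\zeta_{li}}{6\Lambda},\qquad q_*=\frac12+\frac{\Delta}{12\Lambda},$$
$$\Phi=\prod_{l\ne k}\ \sum_{I\subset[N],\,|I|\le Nq_*}\ \prod_{i\in I}q_{li}\prod_{i\notin I}(1-q_{li}).$$

**Theorem 3: value effects up to the threshold.** *Let $p$ be $s$-diffuse and $2\beta<\Delta\le\Delta(p)$. Let $C$ also depend on $\Delta-2\beta$. For $C\le N\le s^{1/4}$, Design II gives, throughout $\mathcal P(p,\beta)$,*
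$$E\,\mathcal E(\hat h)\le(CN)^{KN}\sqrt{V/n}+Ce^{-N/C}.$$

### 4.4 Unknown rates

**Proposition 4: fully unsupervised procedures.** *Let $C$ also depend on $\Delta$, and in (b) on $\beta$.*

*(a) Suppose that $p$ is only known to be $s$-diffuse with $\Delta(p)\ge\Delta$. Put $D=1$ if its rows are known to be constant, and $D=d$ otherwise. Some procedure satisfies, under (M),*
$$E\,\mathcal E(\hat h)\le C\Bigl(\sqrt{(V+D)/n}+B\Bigr)+Ce^{-s/C}.$$

*(b) If $\beta<\Delta/4$ and $C\le N\le d^{1/4}$, some procedure attains the bound of Theorem 3 throughout $\mathcal U(\Delta,\beta)$.*

Theorems 2 and 3 are proved in Appendix A, and Proposition 4 in Appendix B.

## 5 Optimality

**Theorem 4: lower bounds.** *Let $p$ be a known rate matrix with constant rows, and let $d,n,V\ge1$. In each case below, there are finite sample spaces and a class $\mathcal H$ of dimension at most $V$ for which every procedure obeys the stated bound.*

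*(a) $\displaystyle\sup_{\mathcal P(p,0)}E\,\mathcal E(\hat h)\ge C^{-1}\min\Bigl\{1,\frac{\sqrt{V/n}}{\Gamma(p)}\Bigr\}$.*

*(b) Let $0<\beta<\Delta(p)/2$, and let $C$ also depend on $\beta$. If $N\ge2$ and $n\le V(N/C)^N$, then $\sup_{\mathcal P(p,\beta)}E\,\mathcal E(\hat h)\ge C^{-N}$. This remains true if the supremum is restricted to self-masked mechanisms.*

The proof is in Appendix C. Part (a) and Theorem 2 show that the effective number of labels under MNAR$z$ with known rates is $n\Gamma(p)^2$, up to constants and the remainder $Ce^{-d/C}$.

*Proof of Theorem 1.* The upper bound in case 1 is Proposition 4(a) with $D=1$, $B=0$ and $s=d$. For the upper bound in case 2, use Proposition 4(b), or Theorem 3 if $p$ is known, with $N$ a large multiple of $\log(1/\varepsilon)$. The condition on $d$ gives $N\le d^{1/4}$, and $n=4V(CN)^{2KN}/\varepsilon^2$ suffices.

The lower bounds follow from Theorem 4, with $N$ a small multiple of $\log(1/\varepsilon)$ in case 2. When $p$ is unknown, apply it to the rates $1/2+k\Delta/\sqrt d$, $k\in[K]$. Case 3 is Proposition 3. ∎

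## 6 Concluding remarks

**Summary.** Under the assumptions above, a correct MNAR$z$ mechanism compensates for having no mixture model at all, provided that the mask is used to estimate the risk. Under self-masking, independence within classes compensates in turn for a wrong mechanism. When both models are wrong, clustering remains possible up to an exact threshold on the value effect, at a slightly superpolynomial cost.

**Limitations and open questions.** The guarantees are statistical: they presuppose that a weighted classification problem over $\mathcal H$ can be solved, and we report no experiments. The conditional independence in (M) is used throughout and excludes, for instance, variables that are always missing together. A value effect shared by all variables must be of order $d^{-1/2}$ on each to fall under Theorem 1, as must the class effect. The product in Corollary 1 is only an upper bound. The exact constant in the exponent of the second regime remains to be found.

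## Appendix A. Proofs of Theorems 2 and 3

**Lemma 1.** *Suppose that $\sum_S\sup|\phi_S|\le A$ for every $k$, the supremum being over masks and designs. Suppose also that $E[\xi_{\eta_S}/L_{\eta_S}(p_k,c)]\le C$ for all $k$ and $S$. Then*
$$E\,\mathcal E(\hat h)\le CA\sqrt{V/n}+2\sum_kE\bigl|E[\Psi_k\mid x,z]-1\{z=k\}\bigr|.$$

*Proof.* The excess risk is at most twice the largest difference, over $\mathcal H$, between the criterion and $1-R(h)$. By (1), the last sum bounds the bias of the criterion.

For the fluctuation, fix $k$ and $S$. The corresponding term is a mean of i.i.d. variables $w\,1\{h(x^{\eta_S})=k\}$. By Proposition 1,
$$Ew^2\le\sup|\phi_S|^2\,E[\xi_{\eta_S}/L_{\eta_S}(p_k,c)].$$
For indicators of a class of VC dimension at most $V$, multiplied by a weight $w$, the expected uniform deviation is at most $C(V\,Ew^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Sum over $k$ and $S$. ∎

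Two bounds will be used, for $\eta\in[0,1/2]^d$ with $\|\eta\|^2\le K$. First, the Cauchy–Schwarz inequality gives
$$|\log\xi_\eta(\theta,c)|\le C\|\theta-p_k\|.\tag{2}$$
Second, $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, so that
$$1/L_\eta(p_k,c)\le C\exp\Bigl(-\sum_j\eta_j(c_j-p_{kj})/p_{kj}\Bigr).$$
Suppose that under some law $|P(c_j=1\mid c_1,\dots,c_{j-1})-p_{kj}|\le\epsilon_j$, with $\epsilon$ deterministic and $\|\epsilon\|\le C$. Successive applications of Hoeffding's lemma then give
$$E[1/L_\eta(p_k,c)]\le C.\tag{3}$$

### Proof of Theorem 2

We may assume $B\le\Gamma(p)\le\Lambda^{K-1}$, since otherwise the bound is trivial.

*Coefficients.* All factors of $r_l$ lie on the same side of 1. The logarithm of the $j$th factor has modulus at least $\tau c_j\eta_{lj}\delta_{lj}$. On $\mathcal G$ this gives $|\log r_l|\ge\Delta_{kl}/C$, while $|\log r_l|\le C$ by (2). Hence $|1-r_l|\ge\Delta_{kl}/C$, and we may take $A=C/\Gamma(p)$.

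*The event $\mathcal G$.* Given $\theta$, the variables $c_j1\{j\in J_l\}$ are independent with means at least $\tau/K$. The weights $\delta_{lj}^2$ are at most $\Delta_{kl}^2/s$ and add up to at least $\Delta_{kl}^2/2$. Chernoff's bound gives $P(\mathcal G^c)\le Ke^{-\tau s/(16K)}$.

*Bias.* Fix any class $l\in[K]$ and condition on the design. If all entries in $T$ are missing, (M) gives
$$E[\omega_T(\theta)\mid x,z=l]=\frac{P(c_T=0\mid x_{-T},z=l)}{P(c_T=1\mid x_{-T},z=l)}.$$
Expand both probabilities by the chain rule. Each conditional probability of $c_j=1$ that arises is an average of $P(c_j=1\mid x_{-j},z=l)$. It therefore lies in $[\tau,1-\tau]$ and within $e_{lj}$ of $p_{lj}$. So the ratio lies between the two products $\prod_{j\in T}\omega(p_{lj})e^{\pm2e_{lj}/\tau}$.

Multiply by $\prod_{j\in T}\eta_j$ and sum over the subsets $T$ of the missing set. The conditional mean of the numerator of $\xi_\eta$ then lies between the two products
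$$\prod_{j:c_j=1}\bigl(1+\eta_j\omega(p_{lj})e^{\pm2e_{lj}/\tau}\bigr).$$
Since $\sum_j\eta_je_{lj}\le\sqrt K\,B$, we obtain
$$e^{-CB}\le\frac{E[\xi_\eta\mid x,z=l]}{\xi_\eta(p_l,c)}\le e^{CB}.\tag{4}$$

Apply (4) and (2) to each $\eta_S$. They show that $E[\Psi_k\mid x,z=l]$ is within $CB/\Gamma(p)$ of the value of $\Psi_k$ at $\theta=p_l$. By construction, this value is $1_{\mathcal G}$ if $l=k$, and 0 otherwise.

*Variance.* By (4) and (2), $E[\xi_{\eta_S}\mid x,z]\le C$. Given $z=l$, the bound (3) applies with $\epsilon_j=e_{lj}+|p_{lj}-p_{kj}|$. Lemma 1 concludes. ∎

### Proof of Theorem 3

Put $\gamma=\Delta/2-\beta>0$. We only use that the rates lie in $[\tau,1-\tau]$, that $\|u_l\|_\infty\le s^{-1/2}$, that $\gamma,\Delta\le\Lambda$, and that for all $k\ne l$,
$$\|\theta-p_k\|\le2\Lambda,\qquad \langle u_l,p_k-\theta\rangle\ \begin{cases}\le\Delta/2-\gamma&\text{if }z=k,\\ \ge\Delta/2+\gamma&\text{if }z=l.\end{cases}\tag{5}$$
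The absolute coefficients of $\Phi$ add up to at most $(1+m)^m$. The moment condition of Lemma 1 follows from (2) and (3), conditionally on $\theta$. It remains to bound the bias.

Condition on $(z,\theta)$ and take $\eta=\eta^\pm_{li}$. Then
$$\xi_\eta=\prod_j\Bigl(1+\frac{\alpha_j}{1+\eta_j\omega(p_{kj})}\Bigr),\qquad \alpha_j=1\{j\in J_{li}\}\,\frac{c_j}{\theta_j}\,u^\pm_{lj}\,(p_{kj}-\theta_j).$$
The $\alpha_j$ are independent, and their sum has mean exactly $\langle u_l^\pm,p_k-\theta\rangle/m$. We have $|\alpha_j|,\eta_j\le Cs^{-1/2}$ and $\sum_j|\alpha_j|\le C$. Consequently
$$\Bigl|\log\xi_\eta-\sum_j\alpha_j\Bigr|\le Cs^{-1/2}\le CN^{-2}.$$
The squared ranges of the $\alpha_j$ add up to at most $C/s\le CN^{-4}$. By Hoeffding's inequality, outside an event of probability at most $4me^{-N^2/C}$, all $2m$ sums $\sum_j\alpha_j$ are within $\gamma/(8m)$ of their means.

When this holds, $\log\xi_\eta=O(1/m)$, so $\xi_\eta-1=\log\xi_\eta+O(m^{-2})$. For $N\ge C$ it follows that
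$$|\zeta_{li}-\langle u_l,p_k-\theta\rangle|\le\gamma/2\quad\text{for all }l,i.$$
In particular $|\zeta_{li}|\le3\Lambda$ and $q_{li}\in[0,1]$. The $l$th factor of $\Psi_k$ is then the probability that a sum of independent Bernoulli$(q_{li})$ variables is at most $Nq_*$.

If $z=k$, (5) gives $q_{li}\le q_*-\gamma/(12\Lambda)$ for all $l$ and $i$. If $z=l$, it gives $q_{li}\ge q_*+\gamma/(12\Lambda)$ for all $i$. A second use of Hoeffding's inequality yields $|\Psi_k-1\{z=k\}|\le Ke^{-N/C}$.

On the exceptional event, (2) gives $|\Psi_k|\le(Cm)^m$. Its contribution is at most $4m(1+(Cm)^m)e^{-N^2/C}$, which is below $e^{-N}$ for large $N$. Lemma 1 concludes. ∎

## Appendix B. Proof of Proposition 4

Split the sample into three parts of comparable size. The first localizes the rates and the second estimates them. The third is used to run the procedure with the estimated rates. Since these are obtained up to label swapping, we maximize over all relabellings of $\mathcal H$, a class of dimension at most $CV$. In (a) we may assume $B\le1$ and $s\ge C$.

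*Localization.* Let $\hat\mu$ be the mean mask of the first part, projected on the constant vectors when the rows are known to be constant. Its expectation is within $B$ of $\sum_k\pi_kp_k$ in (a), and within $\beta$ in (b).

Its total variance is at most $CD/n$, with $D=1$ in (b). This is immediate for $D=d$. For $D=1$ it follows from $\operatorname{Var}(d^{-1/2}\sum_jc_j)\le C$. In (b), this last bound is obtained by conditioning on $\theta$. In (a), given $z$, the sum $d^{-1/2}\sum_j(c_j-p_{zj})$ is a martingale of variance at most $1/4$ plus a term bounded by $B$.

Clip the entries of $\hat\mu$ to $[\tau,1-\tau]$. With probability at least $1-CD/n$, we have $\|p_k-\hat\mu\|\le3\Lambda$ for all $k$. We condition on such a value of $\hat\mu$, and keep only candidate matrices that have this property.

### Part (a)

Let $Q_w$ be the Bernoulli product law with mean $w$. Consider two mixtures $Q=\sum_k\pi_kQ_{p_k}$ and $Q'=\sum_k\pi'_kQ_{p'_k}$, with candidate matrices and weights at least $\tau$. Let $\epsilon$ be their Hellinger distance. It is at most $C$ times the Euclidean distance between the parameters. We prove the converse up to relabelling, by combining blocks of variables as in Allman et al. (2009) with interpolating test polynomials as in Wu and Yang (2020). Since the parameter distance is bounded, it suffices to treat small $\epsilon$.

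By Chernoff's bound for a random partition, $[d]$ splits into $2K-1$ blocks such that $\|p_k-p_l\|_J\ge\Delta':=\Delta/\sqrt{4K}$ on every block $J$, for all $k\neq l$.

Fix $k$. For a vector $w$, let $\psi_{w,J}(c)=\langle c-w,e\rangle$, where $e$ is a unit vector supported on $J$ with $\langle p_k-w,e\rangle=\|p_k-w\|_J$. Take any distinct blocks $J_1,\dots,J_K$, and call the remaining ones $J'_l$, $l\ne k$. The function
$$\psi=\prod_{i=1}^K\psi_{p'_i,J_i}\prod_{l\ne k}\psi_{p_l,J'_l}$$
has mean zero under every component of $Q$ and $Q'$ except possibly $Q_{p_k}$. Its second moments under $Q$ and $Q'$ are at most $C$, so $|E_Q\psi-E_{Q'}\psi|\le C\epsilon$. Therefore
$$\prod_{i=1}^K\|p_k-p'_i\|_{J_i}\le C\epsilon.\tag{6}$$

Say that $p'_i$ is *near* $p_k$ on $J$ if $\|p_k-p'_i\|_J<\Delta'/2$. Some $p'_i$ is near $p_k$ on at least $K$ blocks. Otherwise each $p_i'$ would fail to be near on at least $K$ blocks, and a greedy choice of distinct blocks would contradict (6). Two sets of $K$ blocks intersect, so different $k$ give different $i$. Relabel so that $i=k$.

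Given any block $J$, take $J_k=J$. For $i\ne k$, greedily choose distinct further blocks on which $p'_i$ is near $p_i$. Then (6) gives $\|p_k-p'_k\|_J\le C\epsilon$, and hence $\|p_k-p'_k\|\le C\epsilon$. Finally, $\prod_{l\ne k}\psi_{p_l,J'_l}$ has mean $\pi_ka$ under $Q$ and $\pi'_ka+O(\epsilon)$ under $Q'$, for some $a\ge1/C$. Thus $|\pi_k-\pi'_k|\le C\epsilon$.

It follows that for $t\ge2$, any Hellinger ball of radius $t\epsilon$ contains at most $(Ct)^{2KD}$ candidate laws that are $\epsilon$-separated. Under this entropy bound, the testing estimator of Birgé (2006) returns a candidate $\hat Q$ with
$$E\,d_H^2(Q^*,\hat Q)\le C\Bigl(\inf_Qd_H^2(Q^*,Q)+D/n\Bigr)$$
for every true mask law $Q^*$, where $d_H$ is the Hellinger distance.

The chain rule for Kullback–Leibler divergence within each class gives $d_H^2(Q^*,\sum_k\pi_kQ_{p_k})\le CB^2$. Hence, after relabelling,
$$E\max_k\|\hat p_k-p_k\|\le C\bigl(\sqrt{D/n}+B\bigr).$$
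Replacing $p$ by $\hat p$ increases $B$ by at most $\max_k\|\hat p_k-p_k\|$. Moreover $\hat p$ is $s$-diffuse and $\Gamma(\hat p)\ge\Delta^{K-1}$. Theorem 2 gives the result. ∎

### Part (b)

Put $\gamma=(\Delta-4\beta)/4$, and let $e$ be the unit vector with equal positive entries. Let $\nu$ be the law of $\langle\theta-\hat\mu,e\rangle$. It belongs to the set $\mathcal N$ of laws on $[-4\Lambda,4\Lambda]$ that are carried by $K$ intervals of radius $\beta$, each of mass at least $\tau$, with centres at least $\Delta$ apart.

Let $\sigma^2=\hat\mu_1(1-\hat\mu_1)$. Given $\theta$, the variance of $\langle c-\hat\mu,e\rangle$ is $\sigma^2+O(d^{-1/2})$. By the Berry–Esseen theorem, the law of this statistic is within $Cd^{-1/2}$ of $\nu*N(0,\sigma^2)$ in Kolmogorov distance. Choose $\hat\nu\in\mathcal N$ to minimize, up to $1/n$, the Kolmogorov distance between $\hat\nu*N(0,\sigma^2)$ and the empirical law of the statistic.

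Gaussian convolution is injective and jointly continuous in the law and $\sigma^2$. The laws on $[-4\Lambda,4\Lambda]$ and the range of $\sigma^2$ are compact, so its inverse is uniformly continuous. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this makes the Wasserstein distance $W_1(\hat\nu,\nu)$ smaller than any prescribed constant, with probability at least $1-C/n$, once $d\ge C$.

In each interval of $\hat\nu$, the pigeonhole principle gives a point $\hat\lambda_k$ whose $\gamma/2$-neighbourhood has $\hat\nu$-mass at least $\tau/(2+4\beta/\gamma)$. If $W_1(\hat\nu,\nu)$ is small enough, each $\hat\lambda_k$ lies within $\gamma$ of the support of $\nu$, and hence within $\beta+\gamma$ of a true centre. These points are at least $\Delta-2\beta>2(\beta+\gamma)$ apart, so they correspond to different centres.

Let $\hat p_k$ be $\hat\mu+\hat\lambda_ke$, clipped to $[\tau,1-\tau]^d$. After relabelling, $\|\hat p_k-p_k\|\le\beta+\gamma$. The order of the rates is preserved, so the directions $u_l=\pm e$ are unchanged. Since $2\beta+\gamma=\Delta/2-\gamma$, condition (5) holds with $\hat p$ in place of $p$. The proof of Theorem 3 applies, and its bound absorbs the failure probability $C/n$. ∎

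## Appendix C. Proof of Theorem 4

We construct two laws whose records are nearly indistinguishable and whose Bayes rules disagree on a set of fixed probability. To obtain the sharp rate against arbitrary rules, we make the observed values cancel the information in the mask on that set.

### Step 1: a one-parameter family

Identify constant vectors with scalars, and let $\bar p$ be the largest rate. For a propensity $\theta$ between the smallest rate and $\bar p$, put
$$t(\theta)=\sqrt d\,\log\frac{\omega(\theta)}{\omega(\bar p)}\in[0,\bar t\,],\qquad \bar t=\frac{\Lambda}{\tau(1-\tau)}.$$
The ratio $|t(\theta)-t(\theta')|/(\sqrt d\,|\theta-\theta'|)$ lies between 4 and $C$.

For $O\subset[d]$ let $X_O=(|O|-d(1-\bar p))/\sqrt d$, and let $X$ be its value at the observed set. Independently of the mask, let $W$ be the minimum of 1 and an exponential variable of rate $1+t$. With respect to the law $P_0$ corresponding to $t=0$, the density of $(c,W)$ is proportional to
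$$G_t=(1+t)^{1\{W<1\}}e^{t(X-W)},\qquad 1\le E_0G_t\le C.$$

We encode $W$ by additive secret sharing (Ito et al., 1987). For every $O$ with $0\le X_O<1$, independently draw uniform bits indexed by $O$, conditioned to add up to $1\{W>X_O\}$ modulo 2. Let $y_j$ list the bits indexed by $j$. A record then reveals the indicators $1\{W>X_O\}$ for the fully observed sets $O$, and nothing else about $W$.

The event $\mathcal A=\{0\le X<1,\ W>X\}$ is determined by the record, and on it all revealed indicators equal 1. Given the mask, the event $W>X$ has probability $e^{-(1+t)X}$, which cancels the factor $e^{tX}$. Hence **the measures $G_tP_0$ all induce the same measure on records in $\mathcal A$.**

Moreover $P_0(\mathcal A)\ge1/C$. For large $d$ this follows from the Berry–Esseen theorem. For bounded $d$, consider $\lceil d(1-\bar p)\rceil$ observed entries. On $\mathcal A$, at least one entry is observed.

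### Step 2: two mixtures

Take distinct nodes $t_0,\dots,t_N$ in the range of $t(\cdot)$, with class labels $k(0),\dots,k(N)$. Put $v_i=\prod_{i'\ne i}(t_i-t_{i'})^{-1}$, so that $\sum_iv_i=0$. Take $\kappa>0$ and probability weights $w_i\ge\kappa|v_i|$ whose total is the same for each label used.

Define $P^\pm$ by normalizing $\sum_i(w_i\pm\kappa v_i)G_{t_i}P_0$, where the $i$th term has class $k(i)$ and the propensity corresponding to $t_i$. Both normalizing constants lie in $[1,C]$.

Let $m_k=\sum_{i:k(i)=k}v_i$. By Step 1, the posterior of a used label $k$ on $\mathcal A$ is a common constant plus or minus $\kappa m_k$. Let $\ell^\pm(h)$ be the contribution of $\mathcal A$ to the excess of $R(h)$ over the Bayes risk under $P^\pm$. For any decision, the two posterior regrets add up to at least $\kappa(\max_km_k-\min_km_k)$. Since $\sum_km_k=0$,
$$\ell^+(h)+\ell^-(h)\ge\varrho:=C^{-1}\kappa\max_k|m_k|\qquad\text{for every }h.\tag{7}$$

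Next, $G_t$ is entire in $t$, and $\sum_iv_iG_{t_i}$ is a divided difference. Cauchy's formula on the circle of radius $r=2\bar t\sqrt N$ gives
$$\Bigl|\sum_iv_iG_{t_i}\Bigr|\le r(1+r)(2/r)^{N+1}e^{r(|X|+1)}.$$
We also have $\sum_iw_iG_{t_i}\ge e^{-\bar t(|X|+1)}$, and $E_0e^{a|X|}\le2e^{a^2/8}$ by Hoeffding's lemma. The record is generated from $(c,W)$ by a fixed kernel. The two record laws therefore satisfy
$$d_H^2(P^+,P^-)\le C\kappa^2E_0\frac{(\sum_iv_iG_{t_i})^2}{\sum_iw_iG_{t_i}}\le\kappa^2(C/N)^N,\tag{8}$$
where $d_H^2=\int(\sqrt{dP^+}-\sqrt{dP^-})^2$.

### Step 3: Assouad's argument

For $\sigma\in\{+,-\}^V$, let $P_\sigma$ be the equal mixture of two parts.

- *Anchors:* $z$ is uniform, $\theta=p_z$, and every variable displays $z$ in a reserved alphabet.
- *Others:* draw $u$ uniformly in $[V]$, draw from $P^{\sigma_u}$, and append $u$ to every variable.

All class proportions are at least $1/(2K)>\tau$. Let $\mathcal H$ consist of one Bayes rule for each $\sigma$. It has at most $2^V$ elements, so its dimension is at most $V$.

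Suppose that
$$n\,d_H^2(P^+,P^-)\le V/2.\tag{9}$$
If $\sigma$ and $\sigma'$ differ in one position, their sample laws have squared Hellinger distance at most $1/4$, and so total variation distance at most $1/2$. Without relabelling, the excess risk under $P_\sigma$ is at least $(2V)^{-1}\sum_u\ell^{\sigma_u}(h(\cdot,u))$. Average over $\sigma$, pair the vectors that differ at $u$, and use (7). Every procedure has average excess risk at least $\varrho/8$.

The anchors deal with relabelling. Let $a(h)$ be the probability of being an anchor that has an observed entry and is misclassified by $h$. This does not depend on $\sigma$, and it is a lower bound on the excess risk of $h$ without relabelling. Distinct permutations satisfy $a(\varsigma\circ h)+a(\varsigma'\circ h)\ge\tau/(2K)$. If $\varsigma_*$ minimizes $a(\varsigma\circ h)$, every other permutation thus has excess risk at least $\tau/(4K)$.

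So $\mathcal E(h)$ is at least $\tau/(4K)$ times the excess risk of $\varsigma_*\circ h$. Since $\varsigma_*\circ\hat h$ is itself a procedure, (9) implies
$$\max_\sigma E\,\mathcal E(\hat h)\ge\varrho/C.\tag{10}$$
The argument applies equally to rules that randomize their decisions.

### Step 4: choice of nodes

For (a), take $N=K-1$, the nodes $t(p_k)$ with labels $k$, and $w_i=1/K$. Then $\max_i|v_i|$ is within a constant factor of $1/\Gamma(p)$. The choice $\kappa=C^{-1}\min\{\Gamma(p),\sqrt{V/n}\}$ is admissible and gives (9) by (8). Then (10) is the claim.

For (b), let $t_0=t(p_1)$ have label 1. Consider the interval of length $\beta/\sqrt d$ that starts at $p_2$ and points towards $p_1$. Let $t_1,\dots,t_N$ be equally spaced across its image under $t(\cdot)$, with label 2. Their spacing is at least $4\beta/N$, and their distance from $t_0$ is at least $4\beta$. Hence
$$\bar t^{\,-N}\le|v_0|\le\Sigma:=\sum_{i=1}^N|v_i|\le\frac{(2N)^{N-1}}{(4\beta)^N(N-1)!}\le C^N.$$
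Take $\kappa=1/(2\Sigma)$, $w_0=1/2$ and $w_i=\kappa|v_i|$ for $i\ge1$. Then $\varrho\ge C^{-N}$, and (8) is at most $(C/N)^N$. After enlarging $C$, (9) holds whenever $n\le V(N/C)^N$, and (10) gives the bound.

### Step 5: self-masking

Draw $I$ independent triples $(y,z,\theta)$ from $P_\sigma$. Let $P^I_\sigma$ be the uniform law on them, with the index of the triple appended to every variable. Now $\theta_j$ is a function of the $j$th variable, so the mechanism is self-masked. The proportions exceed $\tau$ with probability tending to 1 as $I\to\infty$. Extend $\mathcal H$ by ignoring the index.

A sample of size $n$ repeats an index with probability at most $n^2/I$. Up to this error, it is a sample from $P_\sigma$ with independent uniform indices attached. Given the sample, the unsampled triples remain independent with law $P_\sigma$. The risk under $P^I_\sigma$ of each relabelling of $\hat h$ is therefore within $n/I+I^{-1/2}$, in mean, of its risk under $P_\sigma$ when the index is drawn at random. The same holds for the Bayes rule of $P_\sigma$, which belongs to $\mathcal H$. For $I$ large enough, (10) persists with half the constant. ∎
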